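# One shot quantum compression with a private prior: optimal communication at high fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct the following entanglement-assisted protocol.

$\mathcal P$: Alice has the description of a state $\rho$, and Bob has the description of a state $\sigma$ with $\mathrm S(\rho\|\sigma)<\infty$. Neither needs any other information about the inputs. Alice sends $m$ bits, where $m'=m-44\log m-82>0$. Bob's output $\tilde\rho$ satisfies $1-\mathrm F(\rho,\tilde\rho)^2\le \mathrm S(\rho\|\sigma)/m'$ whenever the right side is at most $1/20$. Twice this bound holds for all inputs.

We also prove a matching lower bound. For $\varepsilon\le 1/40$, the worst-case cost of reaching fidelity $1-\varepsilon$ on pairs of relative entropy at most $d$ is therefore
$$\frac{d}{2\varepsilon-\varepsilon^2}\pm O\big(\log(2+d/\varepsilon)\big)\ \text{ bits}.$$
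This improves the bound $O((d+1)/\varepsilon^4)$ of Anshu, Jain, Mukhopadhyay, Shayeghi and Yao. In this range, revealing $\sigma$ to Alice would save at most the logarithmic term. For $\varepsilon>1/2$ we show that it would save a constant factor.

Next we consider the promise that some state $\rho'\le 2^c\sigma$ has squared fidelity at least $p$ with $\rho$. For fixed $0<p<1$ and non-integer $R>0$, the best worst-case squared fidelity with $Rc$ bits tends to $p(1-(1-p)^{\lfloor R\rfloor})$ as $c\to\infty$. Finally, we give a quantum version of the Poisson matching bound of Li and Anantharam.

## 1 Introduction

Relative entropy governs how much must be said to someone who expects $\sigma$ in order to give them $\rho$. Braverman and Rao [BR11] showed this for probability distributions, even when the sender does not know the receiver's prior. Anshu, Jain, Mukhopadhyay, Shayeghi and Yao [AJM+16] introduced the quantum version.

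**Task.** Alice receives an eigen-decomposition of $\rho$ and Bob receives one of $\sigma$, where $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. They share entanglement. Alice sends one classical message, and Bob outputs a state $\tilde\rho$ that should have high fidelity with $\rho$.

Let $C(d,\varepsilon)$ be the least number of bits that suffices, in every dimension, to obtain $\mathrm F(\rho,\tilde\rho)\ge1-\varepsilon$ on all pairs with $\mathrm S(\rho\|\sigma)\le d$. The main theorem of [AJM+16] states that $C(d,\varepsilon)=O((d+1)/\varepsilon^4)$. To our knowledge, no better bound has been published. We determine this quantity at high fidelity, including its leading constant.

**Theorem 1.1.** Let $d>0$, $0<\varepsilon<1$ and $\eta=2\varepsilon-\varepsilon^2$. The following hold with absolute implied constants.

1. If $\varepsilon\le1/40$, then $|C(d,\varepsilon)-d/\eta|=O(\log(2+d/\eta))$. The lower bound holds even if Alice knows $\sigma$.
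2. For every $\varepsilon$, $C(d,\varepsilon)=O(d/\varepsilon)$.
3. If $\varepsilon>1/2$, then $\liminf_{d\to\infty}C(d,\varepsilon)/d\ge 2/(1+\varepsilon)>1/\eta$.

Item 3 shows that item 1 needs some restriction on $\varepsilon$. Our protocol depends only on the dimension and the message length. Unlike in [AJM+16], the parties need no bound on the relative entropy.

Our second result replaces relative entropy by smooth relative max-entropy. Suppose that some state $\rho'\le2^c\sigma$ has $\mathrm F(\rho,\rho')^2\ge p$, where $0<p<1$ is fixed and $c$ is large. If Alice knows $\sigma$, she can find $\rho'$ and reach squared fidelity $p-o(1)$ with $(1+o(1))c$ bits. If she does not, the optimal worst-case squared fidelity with $Rc$ bits tends to
$$p\big(1-(1-p)^{\lfloor R\rfloor}\big)$$
for every non-integer $R>0$ (Theorem 4.2). Thus no fixed multiple of $c$ bits recovers the value $p$.

Our third result is a bound for each individual pair, with no overhead in the message length (Theorem 5.1). For example, $\lceil c+\log(1/\varepsilon)\rceil$ bits give fidelity $1-\varepsilon$ whenever $\rho\le2^c\sigma$.

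### Our techniques

From [AJM+16] we take the basic mechanism. Alice measures maximally entangled pairs using the eigenvectors of $\rho$, and Bob tests his halves against eigenvalue thresholds of $\sigma$. We arrange the pairs along Poisson processes, as Li and El Gamal [LE18] and Li and Anantharam [LA21] do with classical samples.

We do not pass through the substate theorem. Instead we bound the fidelity directly by the log-likelihood ratio $\ell$ of the Nussbaum–Szkoła distributions [NS09], whose mean is $\mathrm S(\rho\|\sigma)$. One attempt with about $x$ bits loses at most about $2\Pr[\ell>x]$ in squared fidelity.

The main new step removes the factor $2$. Half of this loss comes from a failure that Bob can detect. Alice therefore divides her message at a random point. The larger part carries one attempt, and the smaller part carries backup attempts of geometrically decreasing lengths. The random division leaves slack in Markov's inequality for the first attempt. We show that this slack pays for the shortness of the backups.

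The converse in Theorem 4.2 must show that a message too short for $k+1$ strings is no better than one carrying $k$ of them. Bob's tests for different strings need not commute. We expand a high power of his success operator and sort its terms by the number of distinct strings they involve.

### Related work

When both parties know $\sigma$, the task is solved by the rejection sampling of Jain, Radhakrishnan and Sen [JRS05]. Jain and Nayak [JN12] showed that some state $\rho'$ satisfies $\mathrm F(\rho,\rho')^2\ge1-\eta$ and $\rho'\le 2^{(\mathrm S(\rho\|\sigma)+1)/\eta}\sigma/(1-\eta)$. Together these give cost $(1+o(1))d/\eta$ for each fixed $\eta\in(0,1)$ as $d\to\infty$. Regula, Lami and Datta [RLD25] sharpened the additive terms of the substate theorem. Bab Hadiashar, Nayak and Renner [BNR18] characterized remote state preparation by smooth max-information. In all of these approaches, the state that Alice prepares depends on a prior known to her.

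State redistribution protocols such as [ADJ17] allow side information at the receiver, but are designed for a joint state fixed in advance. Anshu, Garg, Harrow and Yao [AGHY18] showed that quantum compression to the information cost is impossible at small error, even in expected length. Our lower bounds concern worst-case length and use only commuting inputs.

### Organization

Section 2 fixes the model and collects some facts. Section 3 gives the protocol $\mathcal P$. Section 4 proves the lower bounds and completes Theorem 1.1. Section 5 treats Poisson matching, and Section 6 lists open questions.

## 2 Preliminaries

### Information theory

Logarithms are to base $2$, $[n]=\{1,\dots,n\}$, and $z_+=\max\{z,0\}$. The relative entropy is $\mathrm S(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. For positive operators, $\mathrm F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$. With $\rho$ fixed, the *loss* of a state $\tau$ is
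$$\Delta(\tau)=1-\mathrm F(\rho,\tau)^2 .$$

**Fact 2.1** ([Joz94, Wat18]). The loss is convex in $\tau$. Fidelity does not decrease under channels. Moreover, $\mathrm F(\rho,\tau)$ is the maximum of $|\operatorname{Tr}X|$ over all $X$ with $\begin{pmatrix}\rho&X\\X^\dagger&\tau\end{pmatrix}\ge0$.

Throughout, $\rho=\sum_{i=1}^Na_i|a_i\rangle\langle a_i|$ and $\sigma=\sum_{j=1}^Nb_j|b_j\rangle\langle b_j|$, with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$.

**Fact 2.2.** Let $I$ be a random index with $\Pr[I=i]=a_i$. Let $\Pi$ be a random projector, possibly correlated with $I$. If $\tau\ge\mathbb E\,\Pi|a_I\rangle\langle a_I|\Pi$, then $\mathrm F(\rho,\tau)\ge\mathbb E\langle a_I|\Pi|a_I\rangle$.

*Proof.* Let $v=|a_I\rangle\oplus\Pi|a_I\rangle$. Since $\mathbb E\,vv^\dagger\ge0$, the operator $X=\mathbb E|a_I\rangle\langle a_I|\Pi$ is feasible in Fact 2.1. ∎

Following [NS09], draw $(i,j)$ with probability $a_i|\langle a_i|b_j\rangle|^2$ and set
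$$\ell=\log(a_i/b_j).$$
Direct calculation gives $\mathbb E\ell=\mathrm S(\rho\|\sigma)$ and $\mathbb E2^{-\ell}\le1$.

**Fact 2.3.** Let $S=\mathrm S(\rho\|\sigma)$ and $Z=(\ell-3)_+$. Then $\mathbb EZ\le S$, $\Pr[Z>0]\le S$ and $\Delta(\sigma)\le S$.

*Proof.* The variable $\ell+(2^{-\ell}-1)\log e$ is nonnegative, is at least $\ell-\log e$, and has mean at most $S$. Hence $\mathbb E(\ell-\log e)_+\le S$. The first two statements follow because $3-\log e>1$. For the third, Jensen's inequality gives
$$\mathrm F(\rho,\sigma)\ge\operatorname{Tr}\sqrt\rho\sqrt\sigma=\mathbb E2^{-\ell/2}\ge2^{-S/2},$$
and $1-2^{-S}\le S$. ∎

The next fact is in the spirit of the information spectrum bounds in [TH13, Li14].

**Fact 2.4.** If a state $\rho'$ satisfies $\rho'\le2^c\sigma$, then for every real $x$,
$$\mathrm F(\rho,\rho')\le\sqrt{\Pr[\ell\le x]}+2^{(c-x)/2}.$$

*Proof.* Choose a unitary $U$ such that $X=\sqrt{\rho'}\,U$ satisfies
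$$\mathrm F(\rho,\rho')=\operatorname{Tr}\sqrt\rho X=\sum_{i,j}\sqrt{a_i}\,\langle a_i|b_j\rangle\langle b_j|X|a_i\rangle .$$
Since $\operatorname{Tr}XX^\dagger=1$, Cauchy–Schwarz bounds the terms with $a_i\le2^xb_j$ by $\sqrt{\Pr[\ell\le x]}$ in total. Since $XX^\dagger\le2^c\sigma$, we can write $X=\sqrt\sigma\,Y$ with $\|Y\|\le2^{c/2}$. The remaining terms then contribute at most
$$2^{-x/2}\sum_ia_i\sum_j|\langle a_i|b_j\rangle|\,|\langle b_j|Y|a_i\rangle|\le2^{-x/2}\|Y\|.\qquad∎$$

### Communication complexity

An *$m$-bit protocol* may use unlimited shared entanglement and shared randomness, both independent of the inputs. Alice performs a measurement depending on $\rho$ and sends one of at most $2^m$ messages. Bob then applies a channel $\mathcal D_\sigma$. As in [AJM+16], his output $\tilde\rho$ is averaged over all randomness and measurement outcomes.

**Fact 2.5.** Let $\xi_\rho$ be the state of everything Bob holds before he applies $\mathcal D_\sigma$. There is a state $\xi$, independent of the inputs, with $\xi_\rho\le2^m\xi$.

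*Proof.* Write $\xi_\rho=\sum_\mu|\mu\rangle\langle\mu|\otimes\omega_{\rho,\mu}$, where $\mu$ is the message. The state $\omega=\sum_\mu\omega_{\rho,\mu}$ does not depend on $\rho$, and $\xi_\rho\le\mathbb 1\otimes\omega$. ∎

## 3 A quantum compression protocol

**Theorem 3.1.** Let $m$ be a positive integer with $m'=m-44\log m-82>0$. In every dimension there is an $m$-bit protocol with the following property. For all $\rho,\sigma$ with $S=\mathrm S(\rho\|\sigma)<\infty$,
$$1-\mathrm F(\rho,\tilde\rho)^2\le\frac{2S}{m'} .$$
If also $S\le m'/20$, then
$$1-\mathrm F(\rho,\tilde\rho)^2\le\frac{S}{m'} .$$

We build the protocol in three steps: an encoder, a single attempt, and a sequence of attempts.

> **Encoder with $M$ lists.**
>
> **Shared resources:** For each $\mu\in[M]$, an independent Poisson process of rate $N$ on $(0,\infty)$, called list $\mu$. Each point $t$ of each list carries a copy of $N^{-1/2}\sum_i|i\rangle|i\rangle$.
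>
> 1. Alice measures her halves in the complex conjugate of the basis $\{|a_i\rangle\}$. Outcome $i$ at point $t$ leaves Bob's register in the state $|a_i\rangle$. She assigns this point the value $t/a_i$, which is $\infty$ if $a_i=0$.
> 2. She *selects* the point of least value. Let $s$ be its value, $I$ its outcome and $\mu^*$ its list.

Since $t/a_i\ge t$, Alice can measure in order of increasing $t$ and almost surely stop after finitely many points. For the analysis we may suppose that she measures all of them.

Call the unselected registers of list $\mu^*$ *rivals*. If Bob's register at point $t$ is measured in the basis $\{|b_j\rangle\}$ with outcome $j$, call $t/b_j$ its *score*.

**Claim 3.2.** The variables $s,I,\mu^*$ are independent, $s$ is exponential with rate $M$, and $\Pr[I=i]=a_i$. Given these variables, the number of rivals with score at most $u$ is Poisson. Its mean is at most $u$ and does not depend on $I$.

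*Proof.* Alice's outcomes are independent and uniform. So for each pair $(\mu,i)$, the points of list $\mu$ with outcome $i$ form an independent Poisson process of rate $1$. Their values form a process of rate $a_i$. The first statement is then the usual description of the minimum of independent exponential variables.

Given $(s,I,\mu^*)$, the rivals with outcome $i$ form a process of rate $1$ on $(sa_i,\infty)$, independently for different $i$. Each gives Bob the outcome $j$ with probability $|\langle a_i|b_j\rangle|^2$. The number in question is therefore Poisson with mean
$$\sum_{i,j}|\langle a_i|b_j\rangle|^2(ub_j-sa_i)_+\le u.\qquad∎$$

> **Attempt with threshold $x\ge0$ and parameter $0<\beta\le1$.**
>
> Put $u=\beta/2$ and $M=\lceil2^{x+2}/\beta^2\rceil$. Let $\Pi_z=\sum_{j:\,b_j\ge z}|b_j\rangle\langle b_j|$.
>
> 1. Alice runs the encoder. She sends $\mu^*$ if $s\le2^{-x}u$, and "abort" otherwise.
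> 2. On "abort", Bob rejects. Otherwise he measures $\{\Pi_{t/u},\mathbb 1-\Pi_{t/u}\}$ at each point $t\le u$ of list $\mu^*$. A register *passes* if it gives the first outcome.
> 3. If exactly one register passes, Bob outputs it. Otherwise he rejects.

**Lemma 3.3.** An attempt uses at most $x+2\log(1/\beta)+4$ bits. Suppose that on rejection Bob outputs a state $\tau$ prepared independently of the attempt. If $\Pr[\ell>x]\le\bar q\le1$, then the loss of his overall output is at most
$$\max_{0\le q\le\bar q}q\big(1-q+\Delta(\tau)\big)+\beta\big(\bar q+\Delta(\tau)\big).$$

*Proof.* There are $M+1\le2^{x+3}/\beta^2$ messages, which gives the length. Alice aborts with probability $\exp(-M2^{-x}u)\le e^{-2/\beta}\le\beta/2$. By convexity of the loss we may add the contributions of disjoint events. Aborting contributes at most $\beta\Delta(\tau)/2$.

Now fix $s\le2^{-x}u$. The selected point is $t=sa_I$. When its register passes, its unnormalized state is
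$$\omega=\sum_ia_i\,\Pi_{sa_i/u}|a_i\rangle\langle a_i|\Pi_{sa_i/u}.$$
We have $\operatorname{Tr}\omega=1-q$, where $q=\Pr[\ell>\log(u/s)]\le\bar q$. Fact 2.2 gives $\mathrm F(\rho,\omega)\ge1-q$. So if $q<1$, the normalized state has loss at most $q$.

By Claim 3.2, the number of passing rivals is independent of the selected register. It is nonzero with probability at most $u$. There are three cases.

- Bob outputs the selected register. This has probability at most $1-q$, and the loss is at most $q$.
- Bob outputs a rival. This has probability at most $qu$, and the loss is at most $1$.
- Bob rejects. This has probability at most $q+u$, and the loss is $\Delta(\tau)$.

Their total is at most $q(1-q+\Delta(\tau))+u(\bar q+\Delta(\tau))$. Average over $s$ and add the contribution of aborting. ∎

*Proof of Theorem 3.1.* Put
$$\beta=m^{-2},\qquad h=4\log m+7,\qquad T=m-h .$$
Then $m'=T-10h-5$, and an attempt with threshold $x+3$ uses at most $x+h$ bits.

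> **Protocol $\mathcal P$.**
>
> 1. The parties draw a shared $y$, uniform in $[0,T/2]$. Let $J$ be the number of integers $j\ge1$ with $2^{-j}y\ge h$. Put
> $$x_0=T-y,\qquad x_j=2^{-j}y-h\quad(1\le j\le J).$$
> 2. Alice sends the messages of $J+1$ independent attempts with parameter $\beta$. Attempt $j$ has threshold $x_j+3$.
> 3. Bob returns the output of the first attempt that he does not reject. If he rejects all of them, he prepares $\sigma$.

Both parties know the length of each part of the message. The total is at most $x_0+h+\sum_{j\ge1}2^{-j}y=m$.

Let $Z$ be as in Fact 2.3, independent of $y$. For fixed $y$, put $q_j=\Pr[Z>x_j]$. Since $0\le x_j\le x_0$, we have $q_0\le q_j\le S$. Let $\Delta_j$ be the loss when Bob starts from attempt $j$, so that $\Delta_{J+1}=\Delta(\sigma)$. By convexity, $\Delta(\tilde\rho)\le\mathbb E_y\Delta_0$.

**Claim 3.4.** For $0\le j\le J$,
$$\Delta_j\le\max_{0\le q\le q_j}q(1-q+\Delta_{j+1})+4\beta S.\tag{1}$$
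Moreover, the numbers $e_j=(\Delta_j-q_0)_+$ satisfy
$$e_j\le2(q_j-q_0)+q_0e_{j+1}+4\beta S.\tag{2}$$

*Proof.* Fact 2.3 gives $\Delta_{J+1}\le S$. If $\Delta_{j+1}\le3S$, then Lemma 3.3 gives (1), and hence $\Delta_j\le2S+4\beta S\le3S$. So (1) holds for all $j$ by downward induction.

Let $f(q)=q(1-q+q_0+e_{j+1})$. Since $\Delta_{j+1}\le q_0+e_{j+1}$, the maximum in (1) is at most $\max_{0\le q\le q_j}f(q)$. The function $f$ is concave, with
$$f(q_0)=q_0+q_0e_{j+1},\qquad f'(q_0)=1-q_0+e_{j+1}\in[0,2].$$
For $q\le q_j$, its tangent at $q_0$ therefore gives $f(q)\le q_0+q_0e_{j+1}+2(q_j-q_0)$. This proves (2). ∎

The next claim compares the slack in Markov's inequality with the extra failure probability of the backups. Define
$$w(z)=\frac{\min\{z,(T-z)_+\}}{T}\quad(z\ge0),\qquad \bar w=\mathbb E\,w(Z).$$

**Claim 3.5.** We have $\mathbb E_yq_0\le S/T-\bar w$. For every $j\ge1$,
$$\mathbb E_y\big[\mathbf 1_{\{j\le J\}}(q_j-q_0)\big]\le2^{j+1}\bar w .$$

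*Proof.* Fix $Z=z$. The probability that $x_0<z$ is $0$ for $z\le T/2$, is $2z/T-1$ for $T/2\le z\le T$, and is $1$ for $z>T$. In each case it is at most $z/T-w(z)$. The first statement follows from $\mathbb EZ\le S$.

The second expectation is the probability that $j\le J$ and $x_j<Z\le x_0$. For $Z=z$, this event requires
$$2^jh\le y<2^j(h+z)\qquad\text{and}\qquad 0\le y\le T-z .$$
These $y$ form a set of length at most $\min\{2^jz,(T-z)_+\}\le2^jTw(z)$. The density of $y$ is $2/T$. ∎

By (1), $\Delta_0\le2q_0+4\beta S$. Claim 3.5 now gives the first bound of the theorem:
$$\Delta(\tilde\rho)\le\frac{2S}T+\frac{4S}{T^2}\le\frac{2S}{T-2}\le\frac{2S}{m'} .$$

For the second bound, assume $S\le m'/20$ and put $\theta=2S/T\le1/10$. Since $x_0\ge T/2$, Markov's inequality gives $q_0\le\theta$ for every $y$. Iterating (2) and using $e_{J+1}\le1$, we get
$$\Delta_0\le q_0+2\sum_{j=1}^J\theta^j(q_j-q_0)+\theta^{J+1}+5\beta S.\tag{3}$$
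By Claim 3.5, the first two terms together have mean at most
$$\frac ST-\bar w+\frac{8\theta}{1-2\theta}\,\bar w\le\frac ST .$$
The event $J=j$ implies $y<2^{j+1}h$, so it has probability at most $2^{j+2}h/T$. Hence
$$\mathbb E_y\theta^{J+1}\le\frac{4\theta}{1-2\theta}\cdot\frac hT\le\frac{10hS}{T^2}.$$
Averaging (3) over $y$ gives
$$\Delta(\tilde\rho)\le\frac ST\Big(1+\frac{10h+5}{T}\Big)\le\frac{S}{T-10h-5}=\frac S{m'}.\qquad∎$$

## 4 Lower bounds and the cost of a private prior

We first show that Theorem 3.1 is optimal even if Alice knows $\sigma$. The reduction to a two-outcome fidelity is the one that [JN12] uses for the substate theorem.

**Theorem 4.1.** Let $d>0$, $0<\varepsilon\le1/2$ and $\eta=2\varepsilon-\varepsilon^2$. Then
$$C(d,\varepsilon)\ge d/\eta-O(\log(2+d/\eta)).$$
This holds even if $\sigma$ is maximally mixed and $\rho$ is diagonal in the computational basis.

*Proof.* Suppose that $m$ bits suffice. Put $\gamma=1/(m+8)$ and $v=\eta/(1-\gamma)^2$. Since $\eta\le3/4$, we have $v<1$. Let $N$ be the least integer greater than $2^m/(\gamma^2v)$, so that $1<vN\le2^{m+1}/\gamma^2$. Take $\sigma=\mathbb 1/N$ and, for $z\in[N]$,
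$$\rho_z=v|z\rangle\langle z|+\frac{1-v}{N-1}\big(\mathbb 1-|z\rangle\langle z|\big).$$
Since $(1-v)/(N-1)\le1/N$, we have $\mathrm S(\rho_z\|\sigma)\le v\log(vN)$.

By Fact 2.5, every output satisfies $\tilde\rho_z\le2^m\mathcal D_\sigma(\xi)$. So for some $z$,
$$v'=\langle z|\tilde\rho_z|z\rangle\le2^m/N<\gamma^2v .$$
Write $v=\sin^2\alpha$ and $v'=\sin^2\alpha'$, with $0\le\alpha'<\alpha\le\pi/2$. Measuring $|z\rangle\langle z|$ shows that $\mathrm F(\rho_z,\tilde\rho_z)\le\cos(\alpha-\alpha')$. Hence
$$\sqrt{1-\mathrm F(\rho_z,\tilde\rho_z)^2}\ge\sin(\alpha-\alpha')\ge\sin\alpha-\sin\alpha'>(1-\gamma)\sqrt v=\sqrt\eta .$$
The protocol fails on this pair, so the pair must have relative entropy greater than $d$. It follows that
$$\frac d\eta<\frac{m+1+2\log(m+8)}{(1-\gamma)^2}=m+O(\log(m+2)).$$
If $m\ge d/\eta$ there is nothing to prove. Otherwise $\log(m+2)\le\log(2+d/\eta)$, and the theorem follows. ∎

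Call $(\rho,\sigma)$ a *$(c,p)$-pair* if $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and some state $\rho'\le2^c\sigma$ has $\mathrm F(\rho,\rho')^2\ge p$. Define
$$\Phi(c,p,m)=\inf_N\ \sup_{m\text{-bit protocols}}\ \inf_{(c,p)\text{-pairs on }\mathbb C^N}\mathrm F(\rho,\tilde\rho)^2 .$$

**Theorem 4.2.** Let $0<p<1$, let $R>0$ be a non-integer, and put $k=\lfloor R\rfloor$. Then
$$\lim_{c\to\infty}\Phi(c,p,\lfloor Rc\rfloor)=p\big(1-(1-p)^k\big).$$

The converse uses two lemmas. The first makes no commutativity assumption.

**Lemma 4.3.** Let $X_1,\dots,X_n$ be independent random variables, let $K\ge1$, and let $k\ge0$ be an integer. For each $b\in[n]$, let $W_b$ be an operator depending only on $X_b$, with $0\le W_b\le\mathbb 1$ and $\mathbb EW_b\le\mathbb 1/K$. Suppose that $\sum_{b\in B}W_b\le\lambda\mathbb 1$ always holds for $|B|\le k$. Let $\xi_X$ be states with $\xi_X\le2^m\xi$ for a fixed state $\xi$. Then for every integer $L\ge1$,
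$$\Big(\mathbb E\operatorname{Tr}\xi_X\sum_bW_b\Big)^L\le(2n+1)^k\lambda^L+n^L\sqrt{2^m/K^{k+1}} .$$

*Proof.* By Jensen's inequality, the left side is at most $\mathbb E\operatorname{Tr}\xi_X(\sum_bW_b)^L$. Expand this power into $n^L$ words in the $W_b$.

By inclusion–exclusion, the words with at most $k$ distinct indices sum to
$$\sum_{|B|\le k}\ \sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\Big(\sum_{b\in B'}W_b\Big)^L .$$
There are at most $(2n+1)^k$ pairs $(B,B')$, and each term has norm at most $\lambda^L$.

Next we show by induction on $r$ that a word $V$ with $r$ distinct indices satisfies $\mathbb EV^\dagger V\le K^{-r}\mathbb 1$. The empty word is the case $r=0$. For $r\ge1$, read $V$ from the right and stop where the last new index $b$ first appears. This gives $V=V''W_bV'$, where $V'$ has $r-1$ distinct indices and does not involve $b$. As $V''$ is a contraction and $W_b^2\le W_b$,
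$$V^\dagger V\le V'^\dagger W_bV' .$$
The average of the right side over $X_b$ is at most $V'^\dagger V'/K$. This completes the induction.

For each word with more than $k$ distinct indices, Cauchy–Schwarz now gives
$$|\mathbb E\operatorname{Tr}\xi_XV|^2\le\mathbb E\operatorname{Tr}\xi_XV^\dagger V\le2^m\operatorname{Tr}\big(\xi\,\mathbb EV^\dagger V\big)\le2^m/K^{k+1}.\qquad∎$$

**Lemma 4.4.** Fix integers $1\le g\le n$ and $0\le k\le n$, and put $\lambda=1-\binom{n-k}g/\binom ng$. For each positive integer $K$ there is a finite family of commuting pairs with the following properties.

1. Each pair is a $(\log(2K),\,g/n)$-pair.
2. Each pair has relative entropy at most $1+(k+1-kg/n)\log K$.
3. Let $K\to\infty$ and $2^m/K^{k+1}\to0$. Then every $m$-bit protocol has $\mathrm F(\rho,\tilde\rho)^2\le\lambda g/n+o(1)$ on some pair of the family. The $o(1)$ term does not depend on the protocol.

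*Proof.* Use the basis $|b,y,x\rangle$ with $b\in[n]$, $y\in[K^k]$ and $x\in[K]$. A pair is specified by a choice of $(y_b,x_b)$ for each $b$ and a set $A\subseteq[n]$ of size $g$. Let $E_b$ be the projector onto $|b,y_b,x_b\rangle$, and put
$$\rho=\frac1n\sum_bE_b,\qquad \sigma=\frac1{2gK}\sum_{b\in A}\sum_{x}|b,y_b,x\rangle\langle b,y_b,x|+\frac{\mathbb 1}{2nK^{k+1}} .$$
Alice's input does not depend on $A$. Bob's input depends only on $A$ and $(y_b)_{b\in A}$.

The state $\rho'=\frac1g\sum_{b\in A}E_b$ proves item 1. On $E_b$, the ratio of the eigenvalues of $\rho$ and $\sigma$ is at most $2K$ if $b\in A$, and at most $2K^{k+1}$ otherwise. This proves item 2.

For item 3, choose $A$ and all $y_b,x_b$ independently and uniformly. Put
$$t_b=\operatorname{Tr}E_b\tilde\rho,\qquad t_{\rm in}=\sum_{b\in A}t_b,\qquad t_{\rm out}=\sum_{b\notin A}t_b .$$
Measuring in the basis and applying Cauchy–Schwarz gives
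$$\mathrm F(\rho,\tilde\rho)\le\sum_b\sqrt{t_b/n}\le\sqrt{t_{\rm in}\,g/n}+\sqrt{t_{\rm out}} .\tag{4}$$
Given Bob's input, $(y_b,x_b)$ is uniform for each $b\notin A$. Since $\tilde\rho\le2^m\mathcal D_\sigma(\xi)$, we obtain $\mathbb Et_{\rm out}\le2^m/K^{k+1}=o(1)$.

To bound $t_{\rm in}$, fix all the $y_b$. Bob's channel then depends only on $A$, and we call it $\mathcal D_A$. Define
$$W_b=\mathbb E_A\big[\mathbf 1_{\{b\in A\}}\mathcal D_A^\dagger(E_b)\big].$$
This operator depends only on $x_b$. The maps $\mathcal D_A^\dagger$ are positive and unital, so $0\le W_b\le\mathbb 1$ and $\mathbb E_{x_b}W_b\le\mathbb 1/K$. The $E_b$ are mutually orthogonal, so for $|B|\le k$,
$$\sum_{b\in B}W_b\le\Pr[A\cap B\ne\emptyset]\,\mathbb 1\le\lambda\mathbb 1 .$$
Also $\mathbb E_{A,x}t_{\rm in}=\mathbb E_x\operatorname{Tr}\xi_\rho\sum_bW_b$. Lemma 4.3 bounds this quantity uniformly in the $y_b$ and in the protocol. Letting first $K\to\infty$ and then $L\to\infty$ shows that $\mathbb Et_{\rm in}\le\lambda+o(1)$.

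By (4) and concavity of the square root, the average fidelity is at most $\sqrt{\lambda g/n}+o(1)$. ∎

*Proof of Theorem 4.2.* For the converse, apply Lemma 4.4 with $g=\lceil pn\rceil$, $K=\lfloor2^{c-1}\rfloor$ and $m=\lfloor Rc\rfloor$. All pairs of the family are $(c,p)$-pairs, and $2^m/K^{k+1}\to0$ because $R<k+1$. Thus $\limsup_c\Phi\le\lambda g/n$. As $n\to\infty$, this bound tends to $p(1-(1-p)^k)$.

For the protocol, run $k$ independent attempts with $x=c+2\log c$ and $\beta=1/c$. Bob returns the first output that he does not reject, or $\sigma$ if there is none. The length is at most $k(c+4\log c+4)$. This is at most $\lfloor Rc\rfloor$ for large $c$, because $R>k$.

For large $c$, Fact 2.4 gives $\Pr[\ell>x]\le\bar q$, where $\bar q=1-p+2/c<1$. Put $\Lambda_i=\bar q+(1-\bar q)\bar q^{\,i}$. Then
$$\Lambda_0=1,\qquad \Lambda_{i+1}=\bar q\,(1-\bar q+\Lambda_i).$$
Since $\Lambda_i\ge\bar q$, the function $q(1-q+\Lambda_i)$ is increasing on $[0,\bar q]$. By Lemma 3.3 and induction, $i$ attempts have loss at most $\Lambda_i+2i\beta$. The squared fidelity is therefore at least $(1-\bar q)(1-\bar q^{\,k})-2k/c$, which tends to $p(1-(1-p)^k)$. ∎

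*Proof of Theorem 1.1.* Fidelity at least $1-\varepsilon$ is the same as loss at most $\eta$.

For item 1, take the least $m$ with $m'\ge d/\eta$. Then $m=d/\eta+O(\log(2+d/\eta))$. Since $\eta\le1/20$, we have $d\le m'/20$, so Theorem 3.1 gives loss at most $\eta$. Theorem 4.1 gives the lower bound.

For item 2, if $d\le\eta$ then Bob outputs $\sigma$ with no communication, which suffices by Fact 2.3. Otherwise use the first bound of Theorem 3.1 with the least $m$ such that $m'\ge2d/\eta$.

For item 3, fix a fraction $0<g/n<1-\varepsilon$ and a number $1<R<2$. Apply Lemma 4.4 with $k=1$, so that $\lambda=g/n$. For large $d$, let $K$ be the largest integer with $1+(2-g/n)\log K\le d$. Every protocol with $\lfloor R\log K\rfloor$ bits has fidelity at most $g/n+o(1)<1-\varepsilon$ on some pair of relative entropy at most $d$. Hence
$$\liminf_{d\to\infty}\frac{C(d,\varepsilon)}d\ge\frac R{2-g/n}.$$
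Now let $R\to2$ and $g/n\to1-\varepsilon$. Finally, $2/(1+\varepsilon)>1/\eta$ is equivalent to $(2\varepsilon-1)(1-\varepsilon)>0$. ∎

## 5 Quantum Poisson matching

In the classical decoder of [LA21], Bob returns the candidate of least score. Measuring every score would dephase his output in the eigenbasis of $\sigma$. We avoid this by measuring only the position of the least score and the value of the *second* least.

**Theorem 5.1.** For every integer $m\ge0$ and every dimension there is an $m$-bit protocol such that, whenever $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$,
$$\mathrm F(\rho,\tilde\rho)\ge\mathbb E\,\frac1{1+2^{\ell-m}} .$$
Consequently $1-\mathrm F(\rho,\tilde\rho)\le2^{-\alpha m}\operatorname{Tr}\rho^{1+\alpha}\sigma^{-\alpha}$ for all $0<\alpha\le1$, with inverses taken on the support. If $\rho\le2^c\sigma$, then $1-\mathrm F(\rho,\tilde\rho)\le2^{c-m}$.

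*Proof.* Let $b_{\min}$ be the least nonzero eigenvalue of $\sigma$.

> 1. Alice runs the encoder with $M=2^m$ lists and sends $\mu^*$.
> 2. Bob measures the support projector of $\sigma$ on the registers of list $\mu^*$, in order, until two are found in the support. Let $t'$ be the point of the second. He keeps the finitely many registers with $t\le t'/b_{\min}$.
> 3. Each product of the vectors $|b_j\rangle$ assigns a score to every kept register. Bob groups these product vectors by the position of the least score and the value of the second least score. He measures the projectors onto the spans of the groups, and outputs the register at the reported position.

Ties between finite scores of distinct registers have probability zero. A register discarded in step 2 has score greater than $t'/b_{\min}$, so it cannot have one of the two least scores. The selected register lies in $\operatorname{supp}\sigma$, so step 2 does not disturb it.

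Consider the part of $\tilde\rho$ in which Bob outputs the selected register. This part is unchanged if all rivals are first measured in the basis $\{|b_j\rangle\}$. Indeed, those measurements commute with Bob's, and the rivals are then traced out.

Let $U$ be the least rival score. Whenever the selected register wins, the second least score is $U$, whatever the winning score may be. Thus exactly one outcome of step 3 corresponds to its winning. That outcome acts on it as the projector
$$\Pi=\sum_{j:\,b_j>sa_I/U}|b_j\rangle\langle b_j| .$$
Hence $\tilde\rho\ge\mathbb E\,\Pi|a_I\rangle\langle a_I|\Pi$. Claim 3.2 gives $\Pr[U>z\mid s,I]\ge e^{-z}$. By Fact 2.2,
$$\mathrm F(\rho,\tilde\rho)\ge\sum_{i,\,j:\,b_j>0}a_i|\langle a_i|b_j\rangle|^2\;\mathbb E_s\,e^{-sa_i/b_j}=\mathbb E\,\frac{M}{M+2^\ell}.$$

For the consequences, use $z/(1+z)\le z^\alpha$ and $\mathbb E2^{\alpha\ell}=\operatorname{Tr}\rho^{1+\alpha}\sigma^{-\alpha}$. If $\rho\le2^c\sigma$, then $\sqrt\rho\,\sigma^{-1}\sqrt\rho\le2^c\mathbb 1$, and so $\operatorname{Tr}\rho^2\sigma^{-1}\le2^c$. ∎

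## 6 Conclusion and open questions

Under a relative entropy promise and for $\varepsilon\le1/40$, we have determined the one-way cost of compression with a private prior up to a logarithmic term. To that accuracy it equals the cost with a public prior. The two costs separate when $\varepsilon>1/2$, and also under a promise on the smooth relative max-entropy. Three questions remain.

1. Up to which $\varepsilon$ does $C(d,\varepsilon)/d$ tend to $1/(2\varepsilon-\varepsilon^2)$? Our results place the threshold between $1/40$ and $1/2$.
2. What is the leading constant beyond that threshold?
3. Can the Petz quantity $\operatorname{Tr}\rho^{1+\alpha}\sigma^{-\alpha}$ in Theorem 5.1 be replaced by its sandwiched counterpart while $\sigma$ remains private?

## References

[ADJ17] A. Anshu, V. K. Devabathini, R. Jain. Quantum message compression with applications. arXiv:1410.3031.

[AGHY18] A. Anshu, A. Garg, A. W. Harrow, P. Yao. Expected communication cost of distributed quantum tasks. arXiv:1605.04601.

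[AJM+16] A. Anshu, R. Jain, P. Mukhopadhyay, A. Shayeghi, P. Yao. New one shot quantum protocols with application to communication complexity. arXiv:1404.1366.

[BNR18] S. Bab Hadiashar, A. Nayak, R. Renner. Communication complexity of one-shot remote state preparation. arXiv:1802.07795.

[BR11] M. Braverman, A. Rao. Information equals amortized communication. FOCS 2011.

[JN12] R. Jain, A. Nayak. Short proofs of the quantum substate theorem. arXiv:1103.6067.

[Joz94] R. Jozsa. Fidelity for mixed quantum states. *Journal of Modern Optics* 41, 1994.

[JRS05] R. Jain, J. Radhakrishnan, P. Sen. Prior entanglement, message compression and privacy in quantum communication. CCC 2005.

[LA21] C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. arXiv:1812.03616.

[LE18] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory* 64, 2018.

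[Li14] K. Li. Second-order asymptotics for quantum hypothesis testing. *Annals of Statistics* 42, 2014.

[NS09] M. Nussbaum, A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Annals of Statistics* 37, 2009.

[RLD25] B. Regula, L. Lami, N. Datta. Tight relations and equivalences between smooth relative entropies. arXiv:2501.12447.

[TH13] M. Tomamichel, M. Hayashi. A hierarchy of information quantities for finite block length analysis of quantum tasks. arXiv:1208.1478.

[Wat18] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.
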